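\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hp}{\mathcal{H}_p}

\title{Exact convergence rates of higher-order majorization-minimization with stale surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic higher-order majorization-minimization (SHOM) minimizes an average of $N$ functions by storing an upper model of order $p$ for each of them and rebuilding only $\tau$ models per iteration. When $\tau=N$, every admissible choice of models gives the rate $\mathcal{O}(k^{-p})$ on convex problems. We ask how much of this order survives when some models are stale. We prove upper and lower bounds of order $(1+\tau k/N)^{-a}$, matching for each fixed batch size, in which the exponent depends on the shape of the approximation errors. For general errors $a=1$, whatever the value of $p$, and one stale model is enough to cause this loss. For errors that grow like the power $p+1$ of the distance, $a=p$. For convex errors the exponent lies strictly in between and is given by an explicit product: it equals $7/5$ for $p=2$ and $2$ for $p=3$, and it is asymptotic to $p/2$. In particular, the rate $\mathcal{O}(k^{-p})$ stated in the literature for SHOM fails even for linear objectives and convex models, but it is restored by making the models looser. The main tool is a sharp Glaeser-type inequality for convex functions of several variables.
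\end{abstract}

\section{Introduction}
Majorization-minimization replaces an objective function by an upper model, or surrogate, that is tight at the current point. A surrogate has order $p$ if the difference between it and the objective, called the error, vanishes at that point together with its first $p$ derivatives and has a Lipschitz $p$th derivative. For a large finite sum it is expensive to rebuild the whole model at every step. The algorithm SHOM of Lupu and Necoara \cite{LupNec} therefore keeps one surrogate per term and renews only a random minibatch of them.

SHOM combines two features: the surrogates may have any shape, and most of them were built at earlier iterates. The order of a surrogate describes it near the point where it was built, whereas a stale surrogate is used elsewhere. This leads to the question studied here: \textit{does a stale surrogate of order $p$ still give a method of order $p$?}

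\medskip
\noindent\textbf{Related work}. Without staleness, regularized Taylor models give the rate $\mathcal{O}(k^{-p})$ on convex problems \cite{NesPol,Nes}, and so do all surrogates of order $p$ \cite[Theorem 3.1]{NecLup}. For $p=1$ and batch size one, SHOM is the algorithm MISO, for which Mairal \cite{Mai} obtained global rates with strongly convex surrogates. Stale second-order Taylor models are used in the incremental Newton method of \cite{RodKro} and in the stochastic Newton and cubic Newton methods of \cite{KovMis}. These works concern strongly convex problems, and the analysis in \cite{KovMis} is local. Other stochastic second-order schemes have global guarantees \cite{ChaDoi}, and nearly optimal oracle complexities for convex finite sums were obtained recently \cite{TseKov,ZhaChe}. Those results are about different algorithms, built on derivative oracles. The only global rate we know for general stale surrogates of order $p\ge2$ is \cite[Theorem 5.1]{LupNec}, which states $\mathcal{O}(k^{-p})$ for batch size one. We show that this statement is false (see Remark \ref{rem:comp}).

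Our analysis bounds the gradient of the error by a power of its value. Glaeser's inequality \cite{Gla} gives the power $1/2$ for nonnegative functions. Ghisi and Gobbino \cite[Theorem 2.1]{GhiGob} obtained the power $p/(p+1)$ for nonnegative monotone functions of one variable with Lipschitz $p$th derivative. We are not aware of an earlier sharp result for convex functions of several variables.

\medskip
\noindent\textbf{Contributions}. We determine the worst-case rate of SHOM on convex problems for three classes of errors. With $N$ terms and batch size $\tau$, the rate is $(1+\tau k/N)^{-a}$ with the following exponents.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Errors & $p=2$ & $p=3$ & $p=4$ & $p=5$ & any $p\ge2$\\
\hline
general & $1$ & $1$ & $1$ & $1$ & $1$\\
convex & $7/5$ & $2$ & $229/91$ & $113/37$ & $a_p$, see \eqref{eq:ap}\\
coercive & $2$ & $3$ & $4$ & $5$ & $p$\\
\hline
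\end{tabular}
\end{center}
The upper bounds (Theorem \ref{th:upper}) hold for the last iterate, with constants independent of $N$, $\tau$ and the dimension. The coercive class contains the usual regularized Taylor and proximal surrogates. Thus we obtain, in particular, the global rate $\mathcal{O}((N/(\tau k))^2)$ for the stochastic cubic Newton method of \cite{KovMis} with any batch size.

The lower bounds (Theorems \ref{th:lowcoer} and \ref{th:lower}) use linear objectives and do not rely on tie-breaking. For each fixed $\tau$ they match the upper bounds up to a constant. They cover every $N>\tau$, except for convex errors with $p\ge4$, where we need $N>\tau\lfloor p/2\rfloor$. The exponent $a_p$ comes from a new gradient inequality for convex functions (Theorem \ref{th:ineq}), which is sharp already in the plane (Lemma \ref{lem:Phi}).

\medskip
\noindent\textbf{Content}. Section 2 fixes the notation. Section 3 describes the algorithm and the three classes. Section 4 proves the gradient inequality and constructs the extremal function. Section 5 derives the convergence rates and the matching lower bounds.

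\section{Notations and generalities}
Let $E$ be a finite-dimensional space with a Euclidean norm $\|x\|=\langle Bx,x\rangle^{1/2}$ and dual norm $\|\cdot\|_*$. Derivatives $D^ih$ are measured in the induced norms. An integer $p\ge2$ is fixed throughout. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line.

\begin{definition}
A function is \textit{flat} at $x$ if it vanishes at $x$ together with its derivatives up to order $p$. We write $\Hp(x,L)$ for the set of functions $h:E\to[0,\infty)$ that are flat at $x$ and have an $L$-Lipschitz $p$th derivative.
\end{definition}

\noindent By Taylor's formula, every $h\in\Hp(x,L)$ satisfies
\begin{equation}\label{eq:taylor}
\|D^ih(y)\|\le \frac{L}{(p+1-i)!}\|y-x\|^{p+1-i}\qquad \forall y\in E,\quad i=0,1,2.
\end{equation}
We also use the following consequence of the equivalence of norms in finite dimension.
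\begin{itemize}
\item[(P)] If a polynomial of degree at most $p$ is bounded in absolute value by $A$ on $[b/2,b]$, then its coefficient of degree $l$ is at most $CA/b^l$ in absolute value. In particular, the polynomial is bounded by $CA$ on $[0,b]$.
\end{itemize}
We fix two $C^\infty$ functions on $\R$. The cutoff $\omega$ is even, takes values in $[0,1]$, equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. The function $\chi$ is convex, vanishes on $(-\infty,0]$ and has $\chi'=1$ on $[1/4,\infty)$.

We now define the exponent for convex errors. Put $d=\lfloor p/2\rfloor$ and $m_0=p+1$, and let $m_1>\dots>m_d=2$ be the even integers in $[2,p]$. Set $\theta_0=1$ and
\begin{equation}\label{eq:ap}
\theta_i=\theta_{i-1}\,\frac{(p+1)m_i-m_{i-1}}{p\,m_{i-1}}\quad (1\le i\le d),\qquad
a_p=\frac{2(p+1)}{2+(p-1)\theta_d}-1 .
\end{equation}
We have $\theta_d=\frac{2}{p+1}\prod_{i=1}^d\bigl(1-\frac{m_{i-1}-m_i}{p\,m_i}\bigr)$, where the product lies in $(0,1)$ and tends to $1$ as $p\to\infty$. Hence $p/2<a_p<p$ and $a_p/p\to1/2$.

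With each $\eta\in(0,1]$ we associate the scales
\[
\varepsilon_i=\eta^{\theta_i},\qquad s_i=(\eta/\varepsilon_i)^{\frac1{p+1}},\qquad w_i=s_i\,\varepsilon_i^{1/m_i}\qquad (0\le i\le d),
\]
and the ratios $\kappa_i=s_i/s_{i-1}$ for $i\ge1$. Then $s_0=1$, and substitution in \eqref{eq:ap} gives
\begin{equation}\label{eq:scales}
s_i^{p+1-m_i}w_i^{m_i}=\eta,\qquad
\kappa_i^p=\varepsilon_{i-1}^{1-m_i/m_{i-1}},\qquad
\Bigl(\frac{w_i}{w_{i-1}}\Bigr)^{m_i}=\kappa_i^{m_i-1},\qquad
w_d=\eta^{\frac1{a_p+1}}.
\end{equation}
In particular, $s_i$ and $w_i$ are nonincreasing in $i$. As $\eta\to0$, the ratios $\kappa_i$ and $w_d/s_d$ tend to zero.

\section{Stochastic higher-order majorization-minimization}
We study the problem
\begin{equation}\label{eq:prob}
f^*=\min_{x\in\X} f(x),\qquad f=\frac1N\sum_{j=1}^Nf_j,
\end{equation}
where $\X\subseteq E$ is closed and convex, the $f_j$ are finite on $\X$, and $f$ is convex with a minimizer $x^*$. The individual terms need not be smooth or convex.

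\begin{definition}\label{def:sur}
A family of \textit{surrogates of order $p$} with constants $L_1,\dots,L_N>0$ assigns to each index $j$ and each \textit{anchor} $x\in\X$ a function
\[
g_j(\cdot;x)=f_j+h_j(\cdot;x),\qquad h_j(\cdot;x)\in\Hp(x,L_j).
\]
We write $\bar L=\frac1N\sum_jL_j$. The errors $h_j(\cdot;x)$ are called
\begin{enumerate}
\item \textit{general} if nothing more is assumed, and then we set $a=1$;
\item \textit{convex} if they are all convex on $E$, and then we set $a=a_p$;
\item \textit{$\mu$-coercive}, where $0<\mu\le1$, if $h_j(y;x)\ge\frac{\mu L_j}{(p+1)!}\|y-x\|^{p+1}$ for all $j,x,y$, and then we set $a=p$.
\end{enumerate}
\end{definition}

\noindent The general class is that of \cite[Definition 3.1]{LupNec}, except that we ask for nonnegative errors on all of $E$ and not only on $\X$, as for the majorizing surrogates of \cite{Mai}. Our lower bounds therefore apply to the class of \cite{LupNec} as well. In the coercive case, constants may also depend on $\mu$.

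\begin{example}\label{ex:taylor}
(\textit{Taylor and proximal surrogates}). Let $f_j=\phi_j+\psi_j$, where $D^p\phi_j$ is $\ell_j$-Lipschitz, and let $T_j(\cdot;x)$ be the Taylor polynomial of $\phi_j$ of degree $p$ at $x$. For $M_j>\ell_j$, take
\[
g_j(y;x)=T_j(y;x)+\frac{M_j}{(p+1)!}\|y-x\|^{p+1}+\psi_j(y).
\]
The $p$th derivative of $\|\cdot\|^{p+1}$ is $(p+1)!$-Lipschitz \cite[Theorem 7.1]{RodNes}. So we may take $L_j=M_j+\ell_j$, and the errors are coercive with $\mu=\min_j(M_j-\ell_j)/(M_j+\ell_j)$. The choice $\phi_j=0$ gives proximal surrogates. The choice $p=2$, $\psi_j=0$ gives the cubic models of \cite{KovMis}. \qed
\end{example}

\begin{example}
(\textit{Convex subproblems}). If the errors are convex, then the average of the surrogates is convex for any choice of anchors. Nesterov's proof that sufficiently regularized Taylor models are convex works in this way \cite{Nes}. When the $f_j$ are affine, the errors are convex exactly when the surrogates are. \qed
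\end{example}

\noindent The algorithm of \cite{LupNec}, in the form used there for convex problems, is as follows. We assume that the subproblems have solutions.

\begin{center}
\framebox{\parbox{13cm}{
\begin{center}\textbf{SHOM algorithm}\end{center}
Choose $\tau\in\{1,\dots,N\}$ and $x_0\in\X$, and set $x_{-1}^j=x_0$ for all $j$. For $k\ge0$:
\begin{enumerate}
\item Draw a set $S_k$ of $\tau$ indices, uniformly and independently of the past.
\item Set $x_k^j=x_k$ for $j\in S_k$, and $x_k^j=x_{k-1}^j$ for $j\notin S_k$.
\item Let $x_{k+1}$ be a global minimizer of $\frac1N\sum_{j=1}^Ng_j(\cdot;x_k^j)$ over $\X$.
\end{enumerate}}}
\end{center}

\section{Gradient inequalities for the error function}
Renewing a surrogate lowers the model by the \textit{value} of the old error at the current iterate. What keeps the iterate away from the solution is the \textit{gradient} of the errors. The rate of SHOM thus depends on how large the gradient of an error can be where its value is small. For convex errors we need the following estimate.

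\begin{lemma}\label{lem:step}
Let $2\le m\le p$, and let $F:[0,1]^2\to[0,\infty)$ be convex with $F(0,0)\le1$ and $F(1,\cdot)\le1$. Suppose that for every $s$ there is a polynomial $P_s$ of degree at most $m$ such that $|F(s,u)-P_s(u)|\le1$ for all $u\in[0,1]$. Then
\[
F(s,u)\le 1+C\,u^m/s^{m-1}\qquad \forall s\in(0,1],\ u\in[0,1].
\]
\end{lemma}

\begin{proof}
Suppose that $F(s,u)\le1+(Yu)^m$ for all $u\in[0,1]$, where $Y\ge2$. This holds for $s=1$ with $Y=2$. Put $Z=2^{1-1/m}Y$. By convexity,
\[
F(s/2,u)\le\tfrac12F(0,0)+\tfrac12F(s,2u)\le1+(Zu)^m\qquad\forall u\in[0,1/2].
\]
Hence $P=P_{s/2}$ satisfies $|P(u)|\le2+(Zu)^m$ on $[0,1/2]$. In particular $|P|\le3$ on $[0,1/Z]$, so by (P) its coefficient of degree $l$ is at most $CZ^l$ in absolute value. The terms of degree $m$ cancel in $P(u)-(2u)^mP(1/2)$. Therefore, for $u\in[1/2,1]$,
\[
F(s/2,u)\le1+(2u)^mP(1/2)+CZ^{m-1}\le1+(Zu)^m+CZ^{m-1}\le1+\bigl((Z+C)u\bigr)^m .
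\]
So the assumed bound passes from $s$ to $s/2$, with $Y$ replaced by $2^{1-1/m}Y+C$. By induction it holds at $s=2^{-l}$ with $Y\le C2^{l(1-1/m)}$. This is the claim at these points, and convexity in $s$ extends it to the intervals between them.
\end{proof}

\begin{theorem}\label{th:ineq}
Let $h\in\Hp(x,L)$ and $\|y-x\|\le r$. Then
\begin{equation}\label{eq:ineq}
r\,\|\nabla h(y)\|_*\le C\,\bigl(Lr^{p+1}\bigr)^{\frac1{a+1}}\,h(y)^{\frac a{a+1}}
\end{equation}
holds with $a=1$. It holds with $a=a_p$ if $h$ is convex, and with $a=p$ if $h$ is $\mu$-coercive.
\end{theorem}

\begin{proof}
If $h(y)=0$, then $y$ minimizes $h$ and $\nabla h(y)=0$. So assume $h(y)>0$. In the coercive case, it suffices to insert $\|y-x\|^{p+1}\le(p+1)!\,h(y)/(\mu L)$ in \eqref{eq:taylor} with $i=1$.

The general case is Glaeser's argument. Put $A=L(2r)^{p-1}$. By \eqref{eq:taylor}, $\|\nabla^2h\|\le A$ on the ball of radius $2r$ around $x$, and this ball contains $z=y-B^{-1}\nabla h(y)/A$. Thus $0\le h(z)\le h(y)-\|\nabla h(y)\|_*^2/(2A)$, which is \eqref{eq:ineq} with $a=1$.

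Now let $h$ be convex. Fix a unit vector $e$ and define
\[
F(s,u)=\frac{h\bigl(y+s(x-y)+ure\bigr)+h\bigl(y+s(x-y)-ure\bigr)}{2Lr^{p+1}} .
\]
This function is convex, nonnegative and even in $u$. Its partial derivatives of order $p$ are $1$-Lipschitz in each variable, and $F(1,u)\le|u|^{p+1}$. We use the scales \eqref{eq:scales} for $\eta=F(0,0)=h(y)/(Lr^{p+1})\in(0,1]$. For $1\le l\le d$, put $c_l(s)=\partial_u^{m_l}F(s,0)/m_l!$. We prove by induction on $i=0,\dots,d$ that, for all $s\in[0,s_i]$ and $u\in[0,w_i]$,
\begin{equation}\label{eq:ind}
F(s_i,u)\le C\eta,\qquad \Bigl|F(s,u)-F(s,0)-\sum_{l>i}c_l(s)u^{m_l}\Bigr|\le C\eta .
\end{equation}
For $i=0$, both left-hand sides are at most $u^{p+1}\le w_0^{p+1}=\eta$. For the second one this is Taylor's formula, since the odd derivatives in $u$ vanish at $u=0$.

Assume \eqref{eq:ind} for $i-1$ and write $m=m_i$. Lemma \ref{lem:step} applies to $F(s_{i-1}s,w_{i-1}u)/(C\eta)$ and gives
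\[
F(s,u)\le C\eta\Bigl[1+\Bigl(\frac{u}{w_{i-1}}\Bigr)^m\Bigl(\frac{s_{i-1}}{s}\Bigr)^{m-1}\Bigr]\qquad\text{on }(0,s_{i-1}]\times[0,w_{i-1}].
\]
By the third identity in \eqref{eq:scales}, it follows that $F\le C\eta$ on $[s_i/2,s_i]\times[0,w_i]$. This contains the first bound in \eqref{eq:ind}. By the induction hypothesis, the polynomial $F(s,0)+\sum_{l\ge i}c_l(s)u^{m_l}$ is also bounded by $C\eta$ on this rectangle. Hence (P) yields
\[
|c_i(s)|\le C\eta/w_i^{m}=Cs_i^{p+1-m}\qquad\forall s\in[s_i/2,s_i].
\]
The derivative of $c_i$ of order $p-m$ is $1$-Lipschitz. So on $[0,s_i]$ the function $c_i$ is within $s_i^{p+1-m}$ of a polynomial of degree at most $p-m$. By (P) again, the last bound extends to all of $[0,s_i]$. Thus $|c_i(s)u^m|\le C\eta$ on $[0,s_i]\times[0,w_i]$, and this term can be dropped from the sum. The induction is complete.

Taking $i=d$ and $s=0$ gives $F(0,w_d)\le C\eta$, and so $h(y+w_dre)\le Ch(y)$. By convexity, $w_dr\langle\nabla h(y),e\rangle\le Ch(y)$. Since $e$ is arbitrary and $w_d=\eta^{1/(a_p+1)}$, this proves \eqref{eq:ineq}.
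\end{proof}

\subsection{Sharpness for convex errors}
We now construct a convex function for which every step of the induction is tight. For $p=2$ and small $s,u\ge0$, its main part behaves like $\eta^{1/3}u^2/(s+\eta^{1/6})$. It has value of order $\eta$ and curvature of order $\eta^{1/6}$ at the origin. A cubic regularizer with the same value has curvature only $\eta^{1/3}$. The lemma also records the slopes along a short path, which we need in Section 5.

\begin{lemma}\label{lem:Phi}
There is $C_0=C_0(p)\ge2$ such that the following holds for all sufficiently small $\eta>0$. Put $w=w_d$ and
\[
y_i=(2s_i,0)\quad(0\le i<d),\qquad y_d=(0,0),\qquad y_{d+1}=(0,w).
\]
There is a convex function $\Phi\in\Hp(y_0,C_0)$ on $\R^2$ such that:
\begin{enumerate}
\item[(a)] $\partial_u\Phi(y_i)=0$ for $i\le d$, and $\gamma:=\partial_u\Phi(y_{d+1})$ satisfies $\eta/C_0\le\gamma w\le C_0\eta$;
\item[(b)] for $1\le i\le d+1$, the slope $\langle\nabla\Phi(y_i),y_l-y_i\rangle$ is nonnegative if $l>i$, at least $-C_0\eta$ if $l=i-1$, and at least $-C_0\eta/s_d$ for every $l$.
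\end{enumerate}
\end{lemma}

\begin{proof}
We write $z=(s,u)$ for points and $\xi=(\xi_1,\xi_2)$ for directions.

\smallskip
\noindent\textit{Step 1: building blocks.} For $m\in\{m_0,\dots,m_d\}$, let $\nu_m(s,u)=(|s|^m+|u|^m)^{1/m}$. Away from the origin,
\begin{equation}\label{eq:hessnu}
D^2\nu_m(s,u)[\xi]^2=(m-1)\,\nu_m^{1-2m}\,|s|^{m-2}|u|^{m-2}(u\xi_1-s\xi_2)^2 .
\end{equation}
The function $\rho(t)=\chi(t-\frac12)+1-\chi(\frac12)$ is convex, nondecreasing and constant for $t\le\frac12$. It satisfies $\rho(t)\ge t$, with equality for $t\ge1$. Define
\[
W_m(s,u)=\sum_{b\in\{2,3\}}\bigl[\rho\bigl(\nu_m(s+b,u)\bigr)-(s+b)\bigr].
\]
Then $W_m$ is convex, nonnegative and even in $u$, and it is $C^\infty$ for even $m$. Since $\nu_m$ is homogeneous of degree one, the derivatives of $W_m$ of orders $1,\dots,p$ are bounded and Lipschitz. For $s\ge-1$ we have $W_m\le C|u|^m$. On the square $[-1,1]^2$,
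\begin{equation}\label{eq:W}
W_m\ge c|u|^m,\qquad D^2W_m[\xi]^2\ge c\bigl(|u|^m\xi_1^2+|u|^{m-2}\xi_2^2\bigr).
\end{equation}
The second bound follows from \eqref{eq:hessnu}, because the two linear forms $u\xi_1-(s+b)\xi_2$ differ by $\xi_2$.

\smallskip
\noindent\textit{Step 2: definition and smoothness.} Take $\eta$ so small that $2w\le s_d$ and all $\kappa_i\le1/12$. Put $\Omega(z)=\omega(s)^2\omega(u)^2$. Let $\varphi$ be the function with $\varphi''(s)=\omega(s/2)$ that vanishes on $[2,\infty)$. It is convex, nonnegative and nonincreasing. Set $\Phi_0=W_{p+1}$ and, for $1\le i\le d$,
\[
\Phi_i(z)=s_i^{p+1}\Bigl[W_{m_i}(s/s_i,0)+\Omega(z/s_{i-1})\bigl(W_{m_i}(z/s_i)-W_{m_i}(s/s_i,0)\bigr)\Bigr].
\]
With a constant $A=A(p)$ chosen in Step 3, define
\[
\Phi(z)=\sum_{i=0}^d\Phi_i(z)+A\eta\sum_{i=0}^{d-1}\varphi(s/s_i).
\]
All summands are nonnegative and even in $u$. On the support of $\Omega(z/s_{i-1})$, the difference that it multiplies is at most $Cs_{i-1}/s_i$. Leibniz' rule then gives $\|D^{p+1}\Phi_i\|\le C$ for $i\ge1$. Since also $\eta/s_i^{p+1}\le1$, the derivative $D^p\Phi$ is $C$-Lipschitz. Near $y_0=(2,0)$ we have $\Phi=W_{p+1}+A\eta\varphi(s)=\mathcal{O}(\|z-y_0\|^{p+1})$, so $\Phi$ is flat at $y_0$.

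\smallskip
\noindent\textit{Step 3: convexity.} For $i\ge1$, the Hessian of $\Phi_i$ is positive semidefinite outside the frame $s_{i-1}/2\le\max(|s|,|u|)\le s_{i-1}$. These frames are disjoint, and the remaining summands are convex. So it suffices to show that $\Phi_{i-1}+\Phi_i+A\eta\varphi(s/s_{i-1})$ has a positive semidefinite Hessian on the $i$th frame.

Write $m=m_i$, $m'=m_{i-1}$, $\kappa=\kappa_i$ and $\varepsilon=\varepsilon_{i-1}$. Replace $z$ by $s_{i-1}z$ and divide by $s_{i-1}^{p+1}$. On $[-1,1]^2$ the sum of the three terms becomes
\[
\Psi=W_{m'}+\kappa^pU+A\varepsilon\varphi(s),\qquad U=V(s,0)+\Omega Q,
\]
where $V(z)=\kappa W_m(z/\kappa)$ and $Q(z)=V(z)-V(s,0)$. Since $V(s,0)$ is convex and $\Omega\le1$,
\begin{equation}\label{eq:U}
D^2U[\xi]^2\ge\Omega\,D^2V[\xi]^2+2\,D\Omega[\xi]\,DQ[\xi]+Q\,D^2\Omega[\xi]^2 .
\end{equation}
The function $V$ is convex, and $Q$ and $\nabla Q$ are bounded by $C$ on the square. Hence $D^2U[\xi]^2\ge-C\|\xi\|^2$. Where $|u|\ge1/2$, we have $D^2W_{m'}[\xi]^2\ge c\|\xi\|^2$ by \eqref{eq:W}, so $D^2\Psi\succeq0$ once $\kappa$ is small.

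It remains to treat $1/2\le|s|\le1$ and $|u|\le1/2$. Here $\Omega=\omega(s)^2$ and $1/4\le|s+b\kappa|\le5/4$ for $b=2,3$. Consequently,
\[
V=\sum_b\bigl[\nu_m(s+b\kappa,u)-(s+b\kappa)\bigr],\qquad Q=\sum_b\bigl[\nu_m(s+b\kappa,u)-|s+b\kappa|\bigr].
\]
These formulas and \eqref{eq:hessnu} give
\[
|Q|+|\partial_sQ|\le C|u|^m,\qquad|\partial_uQ|\le C|u|^{m-1},\qquad D^2V[\xi]^2\ge c|u|^{m-2}\xi_2^2-C|u|^m\xi_1^2 .
\]
We insert these bounds in \eqref{eq:U} and complete the square:
\[
D^2U[\xi]^2\ge c\,\omega(s)^2|u|^{m-2}\xi_2^2-C\omega(s)|u|^{m-1}|\xi_1\xi_2|-C|u|^m\xi_1^2\ge-C|u|^m\xi_1^2 .
\]
Using \eqref{eq:W}, the identity $\kappa^p=\varepsilon^{1-m/m'}$, and $\varphi''=1$ on $[-1,1]$, we obtain
\[
D^2\Psi[\xi]^2\ge\bigl(c|u|^{m'}-C\varepsilon^{1-m/m'}|u|^m+A\varepsilon\bigr)\xi_1^2 .
\]
Here $c$ and $C$ do not depend on $A$. By Young's inequality, the right-hand side is nonnegative if $A=A(p)$ is large enough. So $\Phi$ is convex.

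\smallskip
\noindent\textit{Step 4: slopes.} For $s\ge0$ we have $\partial_u\Phi(s,0)=0$ and $\Phi(s,0)=A\eta\sum_{l<d}\varphi(s/s_l)$. At $y_i$ with $1\le i\le d$, only the terms with $l<i$ have a nonzero derivative. Hence $-C\eta/s_{i-1}\le\partial_s\Phi(y_i)\le0$, which proves (a) and (b) for these points.

On the rectangle $|s|\le s_d$, $|u|\le2w$, all cutoffs equal one. By Step 1 and \eqref{eq:scales}, each $\Phi_i$ lies there between two constant multiples of $\eta(|u|/w_i)^{m_i}$. So $0\le\Phi\le C\eta$ on the rectangle, and convexity gives $|\partial_s\Phi(y_{d+1})|\le C\eta/s_d$ and $\gamma\le C\eta/w$. Finally, $\gamma w\ge\Phi(0,w)-\Phi(0,0)\ge\Phi_d(0,w)\ge c\eta$. This proves (a) and (b) at $y_{d+1}$.
\end{proof}

\begin{remark}
At $y_{d+1}$ we have $\Phi\le C\eta$ and $\|\nabla\Phi\|\ge c\eta^{a_p/(a_p+1)}$. So $a_p$ cannot be increased in \eqref{eq:ineq} in any dimension greater than one. In dimension one, a convex $h$ is monotone on each side of $x$, and \cite[Theorem 2.1]{GhiGob} gives \eqref{eq:ineq} with $a=p$. \qed
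\end{remark}

\section{Convex convergence analysis}
As in \cite{LupNec}, we assume that for some $R>0$ the iterates satisfy
\begin{equation}\label{eq:R}
\|x_k-x^*\|\le R\qquad\forall k\ge0 .
\end{equation}
The optimal value of the model never increases, so $f(x_k)\le f(x_0)$. Hence \eqref{eq:R} holds whenever the initial sublevel set is bounded. Following Mairal \cite{Mai}, we use the optimal value of the model as a Lyapunov function.

\begin{theorem}\label{th:upper}
Let SHOM be applied to \eqref{eq:prob} with surrogates from one of the classes in Definition \ref{def:sur}, let $a$ be the exponent of that class, and assume \eqref{eq:R}. Then, for all $1\le\tau\le N$ and $k\ge0$,
\[
\mathbb{E}[f(x_{k+1})]-f^*\le C\,\bar LR^{p+1}\Bigl(1+\frac{\tau k}{N}\Bigr)^{-a}.
\]
\end{theorem}

\begin{proof}
Put $\bar h_k=\frac1N\sum_jh_j(x_{k+1};x_k^j)$ and $G_k=f(x_{k+1})+\bar h_k-f^*$. The point $x_{k+1}$ minimizes the model on the segment from $x_{k+1}$ to $x^*$. Since $f$ is convex and the errors are differentiable, this implies
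\[
f(x_{k+1})-f^*\le\frac1N\sum_j\langle\nabla h_j(x_{k+1};x_k^j),x^*-x_{k+1}\rangle\le\frac RN\sum_j\|\nabla h_j(x_{k+1};x_k^j)\|_* .
\]
Every anchor is within distance $2R$ of $x_{k+1}$. Apply Theorem \ref{th:ineq} with $r=2R$ and then H\"older's inequality. With $\Lambda=C\bar LR^{p+1}$ and $C$ large enough, the right-hand side is at most $\Lambda^{1/(a+1)}\bar h_k^{a/(a+1)}$. Also $\bar h_k\le\Lambda$ by \eqref{eq:taylor}. Therefore
\begin{equation}\label{eq:Gh}
G_k\le2\Lambda\,(\bar h_k/\Lambda)^{\frac a{a+1}}\le2\Lambda .
\end{equation}
The errors built in iteration $k+1$ vanish at $x_{k+1}$. Evaluating the new model at this point gives
\[
G_{k+1}\le G_k-\frac1N\sum_{j\in S_{k+1}}h_j(x_{k+1};x_k^j).
\]
Given $S_0,\dots,S_k$, the right-hand side has expectation $G_k-\frac\tau N\bar h_k$. By \eqref{eq:Gh} and Jensen's inequality, the numbers $\Delta_k=\mathbb{E}[G_k]/(2\Lambda)\in[0,1]$ satisfy
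\[
\Delta_{k+1}\le\Delta_k\Bigl(1-\frac{\tau}{2N}\Delta_k^{1/a}\Bigr).
\]
As long as they are positive, the inequality $(1-t)^{-1/a}\ge1+t/a$ gives $\Delta_{k+1}^{-1/a}\ge\Delta_k^{-1/a}+\frac{\tau}{2aN}$. Thus $\Delta_k\le(1+\frac{\tau k}{2aN})^{-a}$. The statement follows from $f(x_{k+1})-f^*\le G_k$.
\end{proof}

\subsection{Lower bound for coercive errors}
The factor $(N/\tau)^p$ is necessary already for proximal surrogates on the line.

\begin{theorem}\label{th:lowcoer}
For all $1\le\tau\le N$, $k\ge0$ and $\bar L,R>0$, there is a problem \eqref{eq:prob} on $\X=[0,R]$ with linear $f_j$ and $1$-coercive errors such that, for every sequence of batches,
\[
f(x_{k+1})-f^*\ge c\,\bar LR^{p+1}(1+\tau k/N)^{-p}.
\]
\end{theorem}

\begin{proof}
Put $\lambda=R/(8(1+\tau k/N))$. Take $x_0=0$, $f_j(x)=-\bar L\lambda^px/p!$ and $h_j(y;x)=\bar L|y-x|^{p+1}/(p+1)!$. Moving an anchor to the right lowers the derivative of the strictly convex model. So, by induction, the iterates are nondecreasing, and they are positive from $x_1$ on. Optimality of $x_{i+1}$ then gives $\frac1N\sum_j(x_{i+1}-x_i^j)^p\le\lambda^p$.

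Let $b=\lfloor N/(2\tau)\rfloor$, and set $x_l=0$ for $l<0$. At least half of the indices are not drawn in iterations $i-b+1,\dots,i$, and their anchors are at most $x_{i-b}$. Hence $x_{i+1}\le x_{i-b}+2\lambda$. Since $b+1\ge N/(2\tau)$, we get $x_{k+1}\le2\lambda(1+2\tau k/N)\le R/2$. As $x^*=R$, the gap is at least $\bar L\lambda^pR/(2\,p!)$.
\end{proof}

\subsection{Lower bounds for convex and general errors}
A slow run must keep some stale error at a point where \eqref{eq:ineq} is tight. Such a point is far from the anchor, so the iterates must keep moving while the objective hardly decreases. We make them visit the vertices of a simplex one after another, whichever surrogate is renewed.

The construction has two versions, both depending on a large integer $K$. In both, $w=1/K$ and $\eta=K^{-(a+1)}$.
\begin{itemize}
\item For convex errors, $a=a_p$. Then $w=w_d$ by \eqref{eq:scales}, and we take $\Phi$, $y_i$, $\gamma$ and $C_0$ from Lemma \ref{lem:Phi}.
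\item For general errors, $a=1$. We redefine $d=1$ and $s_0=s_1=1$, define $y_0,y_1,y_2$ as in Lemma \ref{lem:Phi}, and take $\Phi(s,u)=u^2$. Properties (a) and (b) hold with $C_0=2$. This $\Phi$ is not flat at $y_0$, which we repair in the proof of Theorem \ref{th:lower}.
\end{itemize}
From here on, $c$ and $C$ may depend on $p$ and $\tau$. Set
\[
n=d\tau+1,\qquad J=\lceil n\log(4nK)\rceil,\qquad\delta=8nC_0\eta,\qquad\beta=16n^2C_0^2 .
\]
Let $\X$ be the standard simplex in $E=\R^{K+1}$, with vertices $e_0,\dots,e_K$. We use the Euclidean norm
\[
\|v\|^2=\sum_{q=0}^Kv_q^2+\frac1K\sum_{i=1}^K\Bigl(\sum_{q\ge i}v_q\Bigr)^2 .
\]
The diameter of $\X$ is at most $\sqrt3$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dual}
\Bigl|\sum_q\xi_qv_q\Bigr|\le\Bigl(\sum_q\xi_q^2\Bigr)^{1/2}\|v\|,\qquad
\Bigl|\sum_q(q-l)_+v_q\Bigr|=\Bigl|\sum_{i>l}\sum_{q\ge i}v_q\Bigr|\le K\|v\| .
\end{equation}
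Define two sequences, $\psi(i)\in\R$ and $\zeta(i)=(\zeta_1(i),\zeta_2(i))\in\R^2$, by
\[
\psi(i)=\begin{cases}(i-\frac34)_+,&0\le i\le2J,\\ nJ+1/s_d,&-2J\le i<0,\\0,&|i|>2J,\end{cases}
\qquad
\zeta(i)=\begin{cases}y_d=(0,0),&i<0,\\ y_{\min(i,d+1)},&0\le i\le J,\\(0,\beta wi),&i>J.\end{cases}
\]
For $0\le l\le K$, consider the linear maps
\[
\ell_l(v)=\sum_q\psi(q-l)v_q,\qquad Y_l(v)=\sum_q\zeta(q-l)v_q,
\]
and let $u_l$ be the second coordinate of $Y_l$. To the vertices we attach the convex nonnegative functions
\[
H_l(v)=\delta\chi(\ell_l(v))+\Phi(Y_l(v))\quad(l\ge1),\qquad H_0(v)=\chi\bigl(1-v_0+\delta\ell_0(v)+\gamma u_0(v)\bigr).
\]
The first term of $H_l$ selects the next vertex. The second term, once it is stale, prevents long jumps towards $e_K$. The function $H_0$ performs both tasks at the start.

The objective $f$ is linear, with $f(e_q)=-(n-\frac12)\delta q$ for $q\ge1$. The value $f(e_0)\ge0$ is chosen in the next lemma. Thus $x^*=e_K$.

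We call $(t;l_1,\dots,l_n)$ an \textit{admissible state} if $1\le t\le K$ and
\begin{enumerate}
\item[(i)] $\max(0,t-J)\le l_j\le t-1$ for all $j$;
\item[(ii)] $l_j=t-1$ for some $j$;
\item[(iii)] for some $j$, either $l_j=0$ or $l_j\le t-d-1$.
\end{enumerate}

\begin{lemma}\label{lem:vertex}
If $f(e_0)$ is large enough, then for every admissible state the function $G=f+\sum_{j=1}^nH_{l_j}$ satisfies $\langle\nabla G(e_t),e_q-e_t\rangle>0$ for all $q\ne t$.
\end{lemma}

\begin{proof}
There are finitely many states, so a large $f(e_0)$ settles the case $q=0$. Let $q\ge1$. By (i), every argument of $\chi$ is at least $1/4$ at $e_t$, so $\chi'=1$ there. Hence
\[
\Gamma:=\delta^{-1}\langle\nabla G(e_t),e_q-e_t\rangle=(n-\tfrac12)(t-q)+\sum_{j=1}^n\bigl[\psi(q-l_j)-\psi(t-l_j)\bigr]+\sum_{j=1}^nr_j,
\]
where
\[
\delta r_j=\begin{cases}\langle\nabla\Phi(\zeta(t-l_j)),\,\zeta(q-l_j)-\zeta(t-l_j)\rangle,&l_j\ge1,\\ \gamma\,(\zeta_2(q)-\zeta_2(t)),&l_j=0.\end{cases}
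\]
In both cases, properties (a) and (b) give
\[
r_j\ge0\ \text{ if }q>t,\qquad r_j\ge-\frac1{8n}\ \text{ if }q=t-1\text{ or }q<l_j,\qquad r_j\ge-\frac1{8ns_d}\ \text{ always}.
\]
Also $\psi\ge0$ and $\psi(t-l_j)\le J$. We distinguish five ranges of $q$.

If $q>t+J$, take $j$ as in (iii). Then $\delta r_j\ge\gamma w(\beta(q-l_j)-1)\ge\gamma w\beta(q-t)\ge2n\delta(q-t)$. So $\Gamma\ge(n+\frac12)(q-t)-nJ>0$.

If $t<q\le t+J$, then $1\le t-l_j<q-l_j\le2J$, and every bracket equals $q-t$. So $\Gamma\ge(q-t)/2$.

If $q=t-1$, every bracket is at least $-1$, and the one given by (ii) equals $-\frac14$. So $\Gamma\ge n-\frac12-(n-1)-\frac14-\frac18=\frac18$.

If $t-1-2J\le q\le t-2$, the index given by (ii) has $\psi(q-l_j)=nJ+1/s_d$. So $\Gamma\ge1/s_d-1/(8s_d)>0$.

If $q<t-1-2J$, then $q<l_j$ for all $j$. So $\Gamma\ge(n-\frac12)(2J+2)-nJ-\frac18>0$.
\end{proof}

\begin{theorem}\label{th:lower}
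Let $p\ge2$ and $\tau\ge1$. Consider either general errors with $N>\tau$ and $a=1$, or convex errors with $N>\tau\lfloor p/2\rfloor$ and $a=a_p$. There are $c,C>0$, depending only on $p$ and $\tau$, with the following property. For all $k\ge0$ and $\bar L,R>0$, there exist a problem \eqref{eq:prob} with linear $f_j$ on a simplex of diameter at most $R$ and dimension at most $C(1+\tau k/N)$, a starting point, and surrogates of the given class with average constant $\bar L$, such that SHOM satisfies
\[
f(x_{k+1})-f^*\ge c\,\bar LR^{p+1}\Bigl(1+\frac{\tau k}{N}\Bigr)^{-a}
\]
on an event of probability at least $1/2$. On this event, all subproblems up to iteration $k$ have unique global minimizers.
\end{theorem}

\begin{proof}
Take $K=\lceil K_0(1+\tau k/N)\rceil$, where $K_0=K_0(p,\tau)\ge16n$ is large. In both cases $n\le N$. By rescaling the norm and the function values, it suffices to obtain a gap of at least $K^{-a}$ with $R=\sqrt3$ and $\bar L\le C$.

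\smallskip
\noindent\textit{Step 1: convex errors.} The sequence $\zeta_1$ has $d$ nonzero terms, each at most $2$. The sequence $\zeta_2(i)-\beta wi_+$ has at most $J$ nonzero terms, each of size at most $\beta J/K$. By \eqref{eq:dual},
\[
\|Y_l\|\le2\sqrt d+\beta+\beta J^{3/2}/K\le C,\qquad\|\ell_l\|_*\le CJ^{3/2}/s_d .
\]
The derivative of order $p+1$ of $\delta\chi(\ell_l)$ is therefore bounded by $CJ^{3(p+1)/2}\eta/s_d^{p+1}$. This is at most $C$, because $\eta/s_d^{p+1}$ is a fixed negative power of $K$ and $J\le C\log K$. The affine function inside $H_0$ also has a gradient of norm at most $C$. These estimates hold in both versions of the construction.

We have $\ell_l(e_l)=0$ and $Y_l(e_l)=y_0$, and the argument of $\chi$ in $H_0$ vanishes at $e_0$. So in the convex version $H_l\in\Hp(e_l,C)$ for all $l$. We put $\tilde H_l=H_l$. By Lemma \ref{lem:vertex} and convexity,
\begin{equation}\label{eq:unique}
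e_t\text{ is the unique minimizer of }\tilde G=f+\sum_{j=1}^n\tilde H_{l_j}\text{ over }\X\text{, for every admissible state.}
\end{equation}

\smallskip
\noindent\textit{Step 2: general errors.} Put $\tilde H_0=H_0$ and, for $l\ge1$,
\[
\tilde H_l(v)=\delta\chi(\ell_l(v))+\omega(v_l)\,\omega\Bigl(\frac{u_l(v)}{2\beta}\Bigr)u_l(v)^2+2^{p+3}n\sum_{q<l}|v_q|^{p+1}.
\]
The middle term is a fixed smooth, compactly supported function of $(v_l,u_l(v))$, and it is flat wherever $v_l=1$. The last sum is flat at $e_l$, and its $p$th derivative is $(p+1)!$-Lipschitz. So $\tilde H_l\in\Hp(e_l,C)$.

To verify \eqref{eq:unique}, fix an admissible state. Let $G'$ be obtained from $G$ by deleting the terms $\Phi(Y_{l_j})=u_{l_j}^2$ with $l_j=t-1\ge1$. Since $u_{t-1}(e_t)=0$, the convex function $G'$ has the same gradient at $e_t$ as $G$. By Lemma \ref{lem:vertex}, $e_t$ is its unique minimizer over $\X$.

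Note that $0\le u_l\le\beta$ on $\X$. If $v\in\X$ has $v_q\le1/2$ for all $q<t-1$, it follows that $\tilde G(v)\ge G'(v)$, with equality at $v=e_t$. For any other $v\in\X$, the last term of $\tilde H_{t-1}$ exceeds $4n$, and this function occurs in $\tilde G$ by (ii). For large $K_0$ we have $f\ge-n$ on $\X$ and $\tilde H_{l_j}(e_t)\le2$. So such a $v$ has $\tilde G(v)\ge3n>\tilde G(e_t)$. This proves \eqref{eq:unique}.

\smallskip
\noindent\textit{Step 3: the run.} Take $f_j=f$ for all $j$, and $x_0=e_0$. Call the indices $j\le n$ active. For an active index put $h_j(\cdot;e_l)=N\tilde H_l$. For all other pairs of an index and an anchor, let the error be zero. We may take $L_j=CN$ for active indices and $L_j=1$ for the others, so $\bar L\le C$. When the active anchors are $e_{l_1},\dots,e_{l_n}$, the model of SHOM is $\tilde G$.

Call an iteration $i\ge1$ a \textit{tick} if $S_i$ contains an active index. Other iterations leave the model unchanged. The batches at successive ticks are independent, and by symmetry each contains a given active index with probability at least $1/n$. So, except with probability $nK(1-1/n)^J\le1/4$, every active index is drawn in every block of $J$ consecutive ticks among the first $K$ ticks. The number $T$ of ticks in iterations $1,\dots,k$ has mean at most $n\tau k/N\le K/16$. By Markov's inequality, $T\le K/4$ except with probability $1/4$. We work on the intersection of these two events.

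The state $(1;0,\dots,0)$ is admissible, so $x_1=e_1$. Suppose that the iterate is $e_{t-1}$ when tick number $t-1\le T$ occurs. The active indices drawn at this tick receive the anchor $e_{t-1}$, which gives (ii). The first event gives (i). The last $d$ ticks renew at most $d\tau<n$ active indices, which gives (iii). By \eqref{eq:unique}, the next iterate is $e_t$, and it stays there until the next tick. By induction $x_{k+1}=e_{T+1}$, where $T+1\le K/2$. Hence
\[
f(x_{k+1})-f^*\ge(n-\tfrac12)\,\delta K/2\ge\eta K=K^{-a}. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:comp}
The gap is nonnegative, so Theorem \ref{th:lower} also bounds its expectation from below. For fixed $N$, the average and the maximum of the $L_j$ are comparable. Hence the bound $\mathcal{O}(k^{-p})$ of \cite[Theorem 5.1]{LupNec} fails for every $p\ge2$, already for $N=2$. No factor depending on $N$ can repair it. With $N=\lfloor p/2\rfloor+1$ it fails even for convex surrogates. The proof in \cite{LupNec} identifies the expectation of the stored model with that of a surrogate anchored at $x_k$, which disregards the older anchors. The local results of \cite[Sections 5.1 and 5.2]{LupNec} do not depend on this step. \qed
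\end{remark}

\begin{remark}
Adding $\frac{L_j}{(p+1)!}\|y-x\|^{p+1}$ to any surrogate of order $p$ doubles $L_j$ and makes the errors $\frac12$-coercive. By Theorem \ref{th:upper}, this restores the exponent $p$. In the full-batch analysis, a smaller error can only improve the guarantee. With stale surrogates, a larger error can raise the exponent from $1$ to $p$. \qed
\end{remark}

\section{Conclusions}
Once some surrogates are stale, their order no longer determines the global rate of majorization-minimization. On convex problems the exact exponent of SHOM is $1$ for general errors, $a_p$ for convex errors and $p$ for coercive errors. In each case it is the best exponent in the gradient inequality \eqref{eq:ineq}.

Some cases are not settled here. The constant in Theorem \ref{th:lower} depends on $\tau$, and the dimension of its examples grows with the number of passes over the data. For convex errors with $p\ge4$, we have no matching lower bound when $\tau<N\le\tau\lfloor p/2\rfloor$. For convex surrogates whose errors need not be convex, our results place the worst-case exponent in $[1,a_p]$ but do not determine it.

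\end{document}
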